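\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,amsfonts}
\DeclareMathOperator{\SR}{SR}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newsiamremark{remark}{Remark}
\newsiamremark{mode}{Model}

\title{Stochastic Rounding Variance of the Horner Algorithm: The Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stochastic rounding (SR), the Horner algorithm returns an unbiased value of a polynomial. El Arar, Sohier, de Oliveira Castro, and Petit bounded its relative variance, divided by the squared condition number, by $(1+u^2)^{2n}-1\approx\exp(2nu^2)-1$, where $n$ is the degree and $u$ the unit roundoff.

This paper determines how far the constant $2$ can be lowered, in binary arithmetic with an unbounded exponent range and in the limit $u\to0$. When $nu\to0$, the best constant is $1/2$. When $nu\to\infty$, it is
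\[
c_*=\frac{1-\ln2}{4\ln2}=0.11067\ldots,
\]
about eighteen times smaller than $2$. The value $c_*$ is attained by $x^n$ at the floating-point number preceding $1$. At every argument with a different significand, the constant is at most $0.11$, whatever the coefficients. When moreover $nu^2\to0$, we obtain upper and lower probabilistic error bounds whose ratio tends to $1$ as the failure probability tends to $0$. No assumption is made on the distribution of the data or of their digits.
\end{abstract}

\section{Introduction}
Stochastic rounding (SR) replaces a real number by one of its two floating-point neighbors, with probabilities chosen to preserve the mean. Its errors are mean independent~\cite{CHM}, and for many algorithms this turns an error bound in $O(nu)$ into a probabilistic bound in $O(\sqrt n\,u)$. We refer to~\cite{survey} for its history, applications, and hardware support.

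El Arar, Sohier, de Oliveira Castro, and Petit~\cite{source} introduced an analysis of SR through the variance. For the Horner evaluation of $P(x)=\sum_{i=0}^na_ix^i$, they prove
\begin{equation}\label{eq:known}
V\big(\widehat P(x)\big)\le\big((1+u^2)^{2n}-1\big)\Big(\sum_{i=0}^n|a_ix^i|\Big)^2 .
\end{equation}
Combined with the Bienaym\'e--Chebyshev inequality, this gives an error bound that remains useful when $nu\gg1$, where their Azuma--Hoeffding bound grows like $e^{nu}$. The latter has since been recovered from a general analysis of sum-product algorithms~\cite{sumprod} and extended to SR with few random bits~\cite{limited}.

One improvement of~\eqref{eq:known} is immediate. A single rounding has relative variance at most $u^2/4$, as noted in~\cite[sec.~3]{source}, and Hallman~\cite{hallman} uses the corresponding gain in the Azuma--Hoeffding inequality. Going further requires knowing where the intermediate results fall between their floating-point neighbors. Sao et al.~\cite{sao}, who study summation trees, describe this by a calibrated coefficient. Classical roundoff statistics use logarithmically distributed significands and uniform trailing digits~\cite{tsao,barlow}, which for SR would give a relative variance of $u^2/(16\ln2)\approx0.0902\,u^2$ per operation. Neither model is a guarantee. In the Horner algorithm all the products share the factor $x$, so that their trailing digits are dependent, and the coefficients can be chosen to steer them.

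To our knowledge, the best constant in~\eqref{eq:known} has not been determined. Let $W_n$ be the smallest number that can replace $(1+u^2)^{2n}-1$ for all floating-point data. We work in base two, with an unbounded exponent range and $u\to0$. The contributions are as follows.
\begin{enumerate}
\item When $nu\to0$, an explicit example shows that $W_n\sim nu^2/2$. The immediate improvement is then the only possible one.
\item When $nu\to\infty$, we prove our main result (Theorem~\ref{thm:main}):
\[
\ln(1+W_n)\sim c_*nu^2,\qquad c_*=\frac{1-\ln2}{4\ln2}=0.11067\ldots
\]
The monomial $x^n$ at $x_*=1-u/2$ attains this value. Unless $|x|/x_*$ is a power of two, the constant is at most $0.11$.
\item When $nu\to\infty$ and $nu^2\to0$, the best error bound valid with a fixed probability $1-\lambda$ is asymptotically between $\Phi^{-1}(1-\lambda/2)$ and $\sqrt{2\ln(2/\lambda)}$ times $u\sqrt{c_*n}\sum|a_ix^i|$, where $\Phi$ is the normal distribution function (Theorem~\ref{thm:prob}).
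\end{enumerate}

The difficulty is to show that no data are worse than the example. Our main tool, Lemma~\ref{lem:key}, bounds the variance of a long chain of roundings using only the relative position of consecutive rounding grids. It combines two known ingredients. SR acts on distribution functions as an orthogonal projection, a fact used in reinforcement learning by Rowland et al.~\cite{rowland}. We measure the effect of this projection with the Gaussian isoperimetric function, familiar from Bobkov's inequality~\cite{bobkov}. For one family of arguments we also use the environment seen from a random walk, a standard device in homogenization~\cite{kozlov}.

Section~\ref{sec:back} rewrites the Horner algorithm as a walk on a sequence of grids. Section~\ref{sec:var} proves the variance lemma, treats three families of arguments, and deduces the main theorem. Section~\ref{sec:prob} derives the probabilistic bounds, and Section~\ref{sec:analysis} compares the results with the previous ones.

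\section{Notations and definitions}\label{sec:back}
\subsection{Notation}
We write $E$, $V$, and $\sigma$ for the mean, the variance, and the standard deviation. The standard normal density and distribution function are $\varphi$ and $\Phi$. For real $t$, $\{t\}$ is the fractional part, $\|t\|$ is the distance to $\Z$, and
\[
g(t)=\{t\}(1-\{t\}),\qquad\gamma_n(t)=(1+t)^n-1.
\]
Unless another limit is specified, asymptotic statements refer to sequences along which $u\to0$. The degree, the argument, and the coefficients may all vary along the sequence.

\subsection{Floating-point background}
For a precision $p$, let $u=2^{1-p}$ and
\[
\F=\{0\}\cup\{\pm M2^e:\ M,e\in\Z,\ 2^{p-1}\le M<2^p\}.
\]
There is thus no underflow or overflow. The significand of a real $y\neq0$ is $m(y)=2^{\{\log_2|y|\}}\in[1,2)$, and the spacing of $\F$ at $y$ is $u|y|/m(y)$.

\subsection{Stochastic rounding on a grid}
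A \emph{grid} is a countable closed set $G\subset\mathbb R$ that is unbounded in both directions. Its \emph{cells} are the components of its complement. If $y$ lies in a cell $(y_-,y_+)$, then $\SR_G(y)$ equals $y_+$ with probability $(y-y_-)/(y_+-y_-)$ and $y_-$ otherwise. Points of $G$ are unchanged, and each rounding uses fresh randomness. For $G=\F$ this is the mode called SR-nearness in~\cite{source}. The mean of $\SR_G(y)$ is $y$ and its variance is $v_G(y)=(y-y_-)(y_+-y)$, with $v_G=0$ on $G$. In particular,
\begin{equation}\label{eq:one}
v_\F(y)=u^2y^2\,\frac{g(m(y)/u)}{m(y)^2}\le\frac{u^2y^2}4 .
\end{equation}

The next two facts are known. See~\cite{rowland} for the first, and~\cite{pages} for the interpolation viewpoint behind the second.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item On each cell of $G$, the distribution function of $\SR_G(Y)$ equals the average over that cell of the distribution function of $Y$.
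\item Round a number successively onto $G_1,\dots,G_L$. The variance of the result does not decrease if each $G_k$ is replaced by a grid contained in $G_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Y$, the probability that $\SR_G(Y)\le y_-$ is the proportion of points $y\in(y_-,y_+)$ such that $Y\le y$. This proves the first point. For the second, $y\mapsto Ef(\SR_G(y))$ is the piecewise linear interpolant $I_Gf$. The operator $I_G$ is monotone and preserves convexity, and $I_Gf\le I_{G'}f$ when $f$ is convex and $G'\subset G$. Apply this backward, starting from $f(y)=y^2$.
\end{proof}

\subsection{Horner algorithm}
For $x\in\F\setminus\{0\}$ and $a_0,\dots,a_n\in\F$ not all zero, the algorithm computes
\[
\widehat r_0=a_n,\qquad\widehat r_k=\SR_\F\big(\SR_\F(\widehat r_{k-1}x)+a_{n-k}\big),\qquad\widehat P(x)=\widehat r_n .
\]
Let $S=\sum_i|a_ix^i|$, so that $S/|P(x)|$ is the condition number. We study
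\[
W_n(x)=\sup_{a_0,\dots,a_n}\frac{V(\widehat P(x))}{S^2},\qquad W_n=\sup_xW_n(x).
\]
As in~\cite[sec.~4.1.2]{source}, we divide $\widehat r_k$ by $x^k$. Each product then becomes a change of grid.

\begin{mode}\label{mod:block}
Let $x\in\F\cap[1,2)$. A \emph{block} of length $L$ consists of grids $G_k=(sx^k)^{-1}\F$ with $s>0$, a starting point $r\in G_0$, real numbers $d_1,\dots,d_L$, and the process
\begin{equation}\label{eq:process}
X_0=r,\qquad X_k'=\SR_{G_k}(X_{k-1}),\qquad X_k=\SR_{G_k}(X_k'+d_k).
\end{equation}
Its \emph{mass} is $\mu=\sum_k|d_k|$.
\end{mode}

Dividing a block by a nonzero constant gives a block. Since $x^{-k}\F=m(x)^{-k}\F$, the sequence $\widehat r_k/(Sx^k)$ is a block of length $n$ for the argument $m(x)$, with $|r|+\mu=1$ and $X_n=\pm\widehat P(x)/(S|x|^n)$ up to the choice of scale. More precisely, we use the normalization
\begin{equation}\label{eq:norm}
X_k=\frac{x^{n-k}\,\widehat r_k}{S},\qquad r=\frac{a_nx^n}{S},\qquad d_k=\frac{a_{n-k}x^{n-k}}{S},
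\end{equation}
for which $|r|+\mu=1$ and $X_n=\widehat P(x)/S$ hold exactly.

The rounding errors are martingale differences, so every block satisfies
\begin{equation}\label{eq:sum}
V(X_L)=\sum_{k=1}^LE\,v_{G_k}(X_{k-1})+\sum_{k=1}^LE\,v_{G_k}(X_k'+d_k).
\end{equation}

\begin{lemma}\label{lem:crude}
In every block,
\begin{enumerate}
\item $E|X_k|\le|r|+\sum_{j\le k}|d_j|$;
\item $V(X_L)\le\gamma_{2L}(u^2/4)(|r|+\mu)^2$, which is at most $Lu^2(|r|+\mu)^2$ if $Lu^2\le1$;
\item the second sum in~\eqref{eq:sum} is at most $u\mu(|r|+\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rounding preserves both the sign and the mean, hence the mean absolute value. This gives the first point. By~\eqref{eq:one}, rounding a quantity $Y$ adds at most $\frac{u^2}4\big(V(Y)+(|r|+\mu)^2\big)$ to its variance, and the second point follows by induction. Finally, $X_k'+d_k$ is within $|d_k|$ of $G_k$, so $v_{G_k}(X_k'+d_k)\le|d_k|\,u\,|X_k'+d_k|$. The third point then follows from the first.
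\end{proof}

\section{The variance of the error in the worst case}\label{sec:var}
We will cut the computation into blocks, most of which carry little mass. A sequence of blocks is called \emph{light} if
\[
r=1,\qquad Lu^2\to0,\qquad\mu\to0,\qquad\mu=o(Lu).
\]
For light blocks, Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:light}
V(X_L)=\sum_{k=1}^LE\,v_{G_k}(X_{k-1})+o(Lu^2),\qquad\max_kE(X_k-1)^2=O(\mu^2+Lu^2).
\end{equation}
The following lemma bounds such sums without knowledge of the law of $X_{k-1}$.

\begin{lemma}\label{lem:key}
Consider processes of the form~\eqref{eq:process}, with arbitrary grids and an arbitrary constant $X_0$, such that $L\to\infty$ and $V(X_L)=O(L)$. Let $f_k$ be Lipschitz functions vanishing on $G_k$. Assume that $|f_k'|\le C$ and
\[
\int_If_k'(y)^2\,dy\le b_k|I|+D\qquad\text{for every bounded interval }I,
\]
where $C$ is a constant, $0\le b_k\le C$, and $0\le D=o(\sqrt L)$. Then, for every fixed $\beta>0$,
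\begin{equation}\label{eq:key}
2\sum_{k=1}^LEf_k(X_{k-1})\le\frac{V(X_L)}\beta+\beta\sum_{k=1}^Lb_k+o(L).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=\varphi\circ\Phi^{-1}$, with $\Psi(0)=\Psi(1)=0$. Since $\Psi'=-\Phi^{-1}$, this function is concave and
\[
H(t):=\max_{0\le z\le1}\big(\Psi(z)+tz\big)=\varphi(t)+t\Phi(t),\qquad H'=\Phi,\quad H''=\varphi .
\]
For a finitely supported variable $Y$ with distribution function $F$, define
\[
\En(Y)=\int_{\mathbb R}\Psi(F(y))\,dy=\int_0^1F^{-1}(z)\,\Phi^{-1}(z)\,dz\le\sigma(Y).
\]
The equality is a summation by parts. The inequality is Cauchy--Schwarz, because $\Phi^{-1}$ has mean $0$ and norm $1$. The quantity $\En$ is invariant under translation, and by Lemma~\ref{lem:grid} and concavity it does not decrease under rounding. With $\En_k=\En(X_k)$ and $\sigma=\sigma(X_L)$, we therefore have $0=\En_0\le\dots\le\En_L\le\sigma$.

Fix $k$. Let $F$ and $\bar F$ be the distribution functions of $X_{k-1}$ and $X_k'$, and let $w=-f_k'$. Since $f_k(X_k')=0$,
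\[
Ef_k(X_{k-1})=\int w\,(F-\bar F).
\]
On a cell where $\bar F\in\{0,1\}$ we have $F=\bar F$. On any other cell, let $t=\Phi^{-1}(\bar F)$, which is constant there. For $0<\rho\le1/C$, Taylor's formula and the inequality $\varphi(t+z)\le\varphi(t)e^{|tz|}$ give
\[
\Psi(F)+(t+\rho w)F\le H(t+\rho w)\le\Psi(\bar F)+(t+\rho w)\bar F+\frac{\rho^2w^2}2\varphi(t)e^{C\rho|t|}.
\]
The integral of $t(F-\bar F)$ over the cell is zero. Summing over these cells,
\[
Ef_k(X_{k-1})\le\frac{\En_k-\En_{k-1}}\rho+\frac\rho2\int w^2\varphi(t)e^{C\rho|t|}.
\]
We split the last integral using $e^{C\rho|t|}\le1+C\rho e^{|t|}$.

First, $\varphi(t)=\Psi(\bar F)\le1$, and the sets $\{\Psi(\bar F)>z\}$ with $z>0$ are bounded intervals. Applying the hypothesis to each of them and integrating over $z$ gives $\int w^2\Psi(\bar F)\le b_k\En_k+D$.

Second, $\varphi(t)e^{|t|}=O(\Phi(-|t|)^{2/3})$. By the Bienaym\'e--Chebyshev inequality, at the point $y$,
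\[
\Phi(-|t|)=\min(\bar F,1-\bar F)\le\min\big(1,\sigma^2/(y-EX_k')^2\big).
\]
Hence $\int\varphi(t)e^{|t|}=O(\sigma)$, and
\[
Ef_k(X_{k-1})\le\frac{\En_k-\En_{k-1}}\rho+\frac\rho2(b_k\En_k+D)+O(\rho^2\sigma).
\]

Choose $R=o(\sqrt L)$ such that $D+L^{1/4}=o(R)$, and take $\rho=\beta/(\En_{k-1}+R)$. The first terms then sum to at most $(\sigma^2/2+R\sigma)/\beta$. Moreover, $\rho\En_k\le\beta+\beta(\En_k-\En_{k-1})/R$, while $\rho D$ and $\rho^2\sigma$ tend to zero uniformly in $k$. Since $\sigma=O(\sqrt L)$, summing over $k$ proves~\eqref{eq:key}.
\end{proof}

We now estimate the variance of light blocks for three families of arguments $x\in\F\cap(1,2)$. Throughout, $\alpha=\|\log_2x\|$ and $t_k=\log_2(sx^k)$.

\subsection{Arguments close to a power of two}
In this family the trailing digits of the products vary slowly, and the variance can be computed directly. For a positive integer or half-integer $\kappa$, let
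\[
c(\kappa)=\frac1{\ln2}\int_1^2\frac{g(\kappa m)}{m^3}\,dm .
\]

\begin{proposition}\label{prop:slow}
Let $x=1+\kappa u$ or $x=2(1-\kappa u)$, with $\kappa^2u\to0$. Light blocks of length $L=\lfloor1/\alpha\rfloor$ satisfy
\[
V(X_L)=(c(\kappa)+o(1))Lu^2.
\]
Moreover, $c(1/2)=c_*$ and $c(\kappa)<0.104$ for $\kappa\ge1$.
\end{proposition}

\begin{proof}
Let $z=1\pm\kappa u$, according to the form of $x$. For a positive $y\in G_k$, the floating-point number $sx^ky$ has significand $m=2^{\{t\}}$, where $t=t_k+\log_2y$. If $\|t\|>\alpha$, its product with $x$ has significand $mz$. Since $m/u$ is an integer, $mz/u\equiv\pm\kappa m$ modulo $1$, and~\eqref{eq:one} gives
\[
v_{G_{k+1}}(y)=u^2y^2z^{-2}\psi(t),\qquad\psi(t)=g\big(\kappa2^{\{t\}}\big)4^{-\{t\}}.
\]
The function $\psi$ is bounded, and it is $O(\kappa)$-Lipschitz on $(0,1)$.

As $\alpha$ is of order $\kappa u$, we have $\kappa\mu\to0$ and $\kappa^2Lu^2\to0$. By~\eqref{eq:light}, $\kappa(X_k-1)\to0$ in mean square, uniformly in $k$. For fixed $\varepsilon>0$, it follows that $E\,v_{G_{k+1}}(X_k)=u^2(\psi(t_k)+o(1))$ uniformly over the indices with $\|t_k\|\ge\varepsilon$. The other $O(\varepsilon L)$ indices contribute $O(u^2)$ each. The points $t_0,\dots,t_{L-1}$ go once around $\mathbb R/\Z$ in steps of length $\alpha$, so
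\[
\frac1L\sum_{k<L}\psi(t_k)=\int_0^1\psi+O(\kappa\alpha)=c(\kappa)+o(1).
\]
Letting $\varepsilon\to0$ proves the first claim.

On $[1,2]$ we have $g(m/2)=m/2-m^2/4$ and $g(m)=(m-1)(2-m)$. Thus $c(1/2)=c_*$ and $c(1)=(3/4-\ln2)/\ln2<0.083$. The primitive $-\frac13\{t\}(\{t\}-\frac12)(\{t\}-1)$ of $g-\frac16$ vanishes on $\frac12\Z$ and is bounded by $\sqrt3/108$. For $\kappa\ge3/2$, integration by parts therefore gives
\[
c(\kappa)\le\frac1{\ln2}\Big(\frac1{16}+\frac{\sqrt3}{108\,\kappa}\cdot\frac78\Big)<0.104 .
\]
\end{proof}

The value $\kappa=1/2$ occurs only for $x=2-u=2x_*$.

\subsection{Nonresonant arguments}
In the second family the significands of the intermediate results are logarithmically distributed. We do not know the law of their trailing digits, and Lemma~\ref{lem:key} takes its place.

\begin{proposition}\label{prop:fast}
Assume that $L\alpha^2\to\infty$ and that $L\|q\log_2x\|\to\infty$ for every fixed integer $q\ge1$. Then light blocks of length $L$ satisfy $V(X_L)\le(0.108+o(1))Lu^2$.
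\end{proposition}

\begin{proof}
We start with the inequality $g(t)\le\frac3{16}-\frac1{4\pi}\cos2\pi t$. By symmetry it suffices to check it for $t=\frac14+y$ with $|y|\le\frac14$. It then reads $\frac y2-\frac1{4\pi}\sin2\pi y\le y^2$, and the left-hand side is at most $\pi^2|y|^3/3\le y^2$. Summing a geometric series, we obtain for all $\theta$ and all $\rho\notin\Z$
\begin{equation}\label{eq:316}
\sum_{i=1}^Ng(\theta+i\rho)\le\frac{3N}{16}+\frac1{8\pi\|\rho\|}.
\end{equation}

\emph{The test functions.} Choose $\varepsilon\to0$ such that $\mu^2+Lu^2=o(\varepsilon^2)$. Let $J_k$ be the smallest interval with endpoints in $G_k$ that contains $[1-\varepsilon,1+\varepsilon]$. On $J_k$, let $f_k$ be the piecewise linear interpolant of $v_{G_k}$ at the points of $G_{k-1}\cup G_k$. Outside $J_k$, let $f_k=0$. Then $|f_k'|=O(u)$. Since $X_{k-1}\in G_{k-1}$, \eqref{eq:one} and~\eqref{eq:light} give
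\begin{equation}\label{eq:Vf}
V(X_L)=\sum_kEf_k(X_{k-1})+o(Lu^2).
\end{equation}
Suppose that $G_{k-1}$ cuts a cell $J\subset J_k$ of $G_k$, of length $h$, into pieces of lengths $\ell_i$. On each piece, $f_k'$ is the mean of $v_{G_k}'$, which is affine with slope $-2$. Therefore
\begin{equation}\label{eq:energy}
\int_Jf_k'^2=\int_Jv_{G_k}'^2-\int_J(v_{G_k}'-f_k')^2=\frac13\Big(h^3-\sum_i\ell_i^3\Big).
\end{equation}

\emph{The constants $b_k$.} Let $m_k=2^{\{t_k\}}$ and $\tilde x=2/x$. Call $k$ regular if $m_k$ is at distance more than $10\varepsilon$ from $1$, $x$, and $2$. For such $k$, both grids are arithmetic progressions on $J_k$. The step of $G_k$ is $h=u/m_k$. The step of $G_{k-1}$ is $xh$ if $m_k>x$, and $h/\tilde x$ if $m_k<x$.

Write $\ell$ for the smaller of the two steps and $\rho\ell$ for the larger, so that $\rho\in\{x,\tilde x\}$ and $\|\rho\|$ is of order $\alpha$. A cell of the finer grid contains at most one point of the coarser grid. If this point has relative position $\theta$, the cubes of the lengths of the two pieces add up to $\ell^3(1-3g(\theta))$. Successive values of $\theta$ differ by $\rho$ modulo $1$, and an interval $I\subset J_k$ contains $|I|/(\rho\ell)+O(1)$ coarse points. By~\eqref{eq:316} and~\eqref{eq:energy},
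\[
\int_If_k'^2\le\Big(\frac{h^2-\ell^2}3+\frac{3\ell^2}{16\rho}\Big)|I|+O(u^3/\alpha)=B(m_k)u^2|I|+O(u^3/\alpha),
\]
where
\[
B(m)=\frac1{m^2}\Big(\frac{1-\tilde x^{-2}}3+\frac3{16\tilde x^3}\Big)\quad(m<x),\qquad B(m)=\frac3{16xm^2}\quad(m\ge x).
\]
The bound extends to all intervals because $f_k$ vanishes outside $J_k$.

We apply Lemma~\ref{lem:key} with $\beta=1$ to the process $X_k/u$ and the functions $f_k(uy)/u^2$. We can take $b_k=B(m_k)$ for regular $k$, $b_k=O(1)$ for the other indices, and $D=O(1/\alpha)=o(\sqrt L)$. With~\eqref{eq:Vf}, this gives $V(X_L)\le u^2\sum_kb_k+o(Lu^2)$.

\emph{Averaging over $k$.} For fixed $q\ge1$, we have $|\sum_ke^{2\pi iqt_k}|\le1/(2\|q\log_2x\|)=o(L)$. By the Erd\H os--Tur\'an and Koksma inequalities~\cite[ch.~2]{KN}, the average over the points $\{t_k\}$ of any function of variation $O(1)$ differs from its integral by $o(1)$. Hence only $o(L)$ indices are irregular, and $\frac1L\sum_kb_k$ differs by $o(1)$ from
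\[
\frac1{\ln2}\int_1^2\frac{B(m)}m\,dm=\frac1{2\ln2}\Big(\frac{9-z^2}{12}+\frac{3(z^3-7z)}{128}\Big),\qquad z=x+\tilde x\in[2\sqrt2,3].
\]
The expression in parentheses is convex on this interval. Its values at the endpoints are $\frac1{12}+\frac{3\sqrt2}{64}<0.1497$ and $\frac9{64}<0.1497$. Finally, $0.1497/(2\ln2)<0.108$.
\end{proof}

\subsection{Resonant arguments}
It remains to treat $\log_2x=a/q+o(u)$, where $0<a<q$ are fixed and coprime. The significands can now stay near $q$ values, one of which is $1$. Uniform trailing digits would give the constants $0.125$ for $q=2$ and $0.1126\ldots$ for $q=3$, both larger than $c_*$. We show that the dependence between the roundings lowers the variance enough to exclude this.

For $j\in\Z/q\Z$ and $\omega\in(\mathbb R/\Z)^q$, let
\[
h_j=2^{-\{ja/q\}},\qquad\Lambda_j=h_j(\Z-\omega_j).
\]
Let $Y_k$ be the result of rounding $Y_0=0$ successively onto $\Lambda_{i+1},\dots,\Lambda_{i+k}$. Let $\Gamma_L$ be the supremum of $V(Y_L)$ over $i$ and $\omega$.

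\begin{lemma}\label{lem:torus}
For all coprime $0<a<q$, we have $\limsup_{L\to\infty}\Gamma_L/L<0.11$.
\end{lemma}

\begin{proof}
Denote the upper limit by $\Gamma$, and let $\eta=2^{1/q}$. The numbers $1/h_j$ are $1,\eta,\dots,\eta^{q-1}$ in some order, so they are linearly independent over $\mathbb Q$.

\emph{Step 1: stationary measures.} Let $\mathbf e=(1/h_j)_j$ and $\theta(y)=\omega+y\mathbf e\in(\mathbb R/\Z)^q$. Then $y\in\Lambda_j$ if and only if $\theta(y)$ belongs to the subtorus $T_j=\{\theta_j=0\}$. With $\theta_j$ taken in $[0,1)$, rounding onto $\Lambda_j$ moves $\theta$ to $\theta-\theta_jh_j\mathbf e$ with probability $1-\theta_j$, and to $\theta+(1-\theta_j)h_j\mathbf e$ otherwise. This transition kernel $\Pi_j$ does not depend on $\omega$, and it maps continuous functions to continuous functions.

Take walks with $L\to\infty$ and $V(Y_L)/L\to\Gamma$. Average the law of $\theta(Y_k)$ over the times $k\le L$ with $i+k\equiv j$. Along a subsequence, these averages converge weakly to probability measures $\nu_j$ on $T_j$, and
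\begin{equation}\label{eq:stat}
\nu_{j-1}\Pi_j=\nu_j,\qquad\Gamma=\frac1q\sum_jh_j^2\int g(\theta_j)\,d\nu_{j-1}.
\end{equation}

\emph{Step 2: absolute continuity.} Let $\chi:T_{j-1}\to[0,1]$ be continuous, with Haar integral $\bar\chi$. Define $f(y)=g(\theta_j(y))\chi(\theta(y))$ on $\Lambda_{j-1}$ and $f=0$ on $\Lambda_j$, and interpolate linearly. All the steps $h_j$ lie in $(\frac12,1]$. On each linear piece, $|f'|$ is therefore at most twice the largest value of $\chi\circ\theta$ at an endpoint in $\Lambda_{j-1}$, and it is zero if there is no such endpoint. Thus, for every $\varepsilon>0$,
\[
\int_If'^2\le8\sum_{y\in\Lambda_{j-1}\cap I}\chi(\theta(y))+O(1)\le16(\bar\chi+\varepsilon)|I|+D,
\]
with $D$ independent of $I$ and $\omega$. The last step is Weyl's equidistribution theorem, which is uniform in the starting point, for the translation of $T_{j-1}$ by $h_{j-1}\mathbf e$. It applies by the linear independence noted above.

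We use Lemma~\ref{lem:key} with $f_k=f$ when $i+k\equiv j$ and $f_k=0$ otherwise. Since $V(Y_L)\le L/4$, we get
\[
\frac2q\int g(\theta_j)\chi\,d\nu_{j-1}\le\frac1{4\beta}+16\beta\bar\chi\qquad\text{for all }\beta>0.
\]
Let $\chi$ decrease to the indicator of a compact null set, and then let $\beta\to\infty$. It follows that the singular part of $\nu_{j-1}$ does not contribute to $\Gamma$.

Each of the two moves of $\Pi_j$ is a piecewise affine map from $T_{j-1}$ to $T_j$. Its linear part is a projection along $\mathbf e$, which is invertible between these subtori. Images and preimages of null sets are therefore null, so $\Pi_j$ preserves both singularity and absolute continuity. The absolutely continuous parts of the $\nu_j$ thus satisfy~\eqref{eq:stat} and have a common mass. If this mass is zero, then $\Gamma=0$. Otherwise, normalizing them can only increase the sum in~\eqref{eq:stat}. To bound $\Gamma$, we may therefore assume that every $\nu_j$ is absolutely continuous on $T_j$.

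\emph{Step 3: positivity of the Fourier coefficients.} Each $\xi\in\Z[\eta]$ is uniquely of the form $\sum_ln_l/h_l$ with $n_l\in\Z$. Set
\[
\widehat\nu_j(\xi)=\int\cos\Big(2\pi\sum_ln_l\theta_l\Big)d\nu_j,\qquad K(t)=\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .
\]
The function $\widehat\nu_j$ is even and $1/h_j$-periodic, and $\widehat\nu_j(0)=1$. The linear interpolant on $\Z$ of $y\mapsto e^{2\pi ity}$ is $\sum_{k\in\Z}K(t+k)e^{2\pi i(t+k)y}$. Hence $\nu_{j-1}\Pi_j=\nu_j$ becomes
\begin{equation}\label{eq:fourier}
\widehat\nu_j(\xi)=\sum_{k\in\Z}K(h_j\xi+k)\,\widehat\nu_{j-1}(\xi+k/h_j),\qquad\sum_{k\in\Z}K(h_j\xi+k)=1.
\end{equation}
By the Riemann--Lebesgue lemma, $\widehat\nu_j$ tends to zero at infinity on the quotient of $\Z[\eta]$ by $\Z/h_j$.

Suppose that some coefficient is negative. The minimum over all $j$ and $\xi$ is then attained, at a pair with $h_j\xi\notin\Z$. All the weights in~\eqref{eq:fourier} are positive for this pair, so $\widehat\nu_{j-1}$ takes the same negative value at every $\xi+k/h_j$. These points are distinct modulo $1/h_{j-1}$, which contradicts the decay at infinity. All the coefficients are therefore nonnegative.

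Since $g(t)=\frac16-\sum_{k\ge1}\cos(2\pi kt)/(\pi k)^2$, we deduce from~\eqref{eq:stat} that
\begin{equation}\label{eq:Gamma}
\Gamma\le\frac1{8q(1-4^{-1/q})}-\frac A{q\pi^2},\qquad A=\sum_jh_j^2\,\widehat\nu_{j-1}(1/h_j)\ge0 .
\end{equation}
The first term decreases with $q$ and is less than $0.107$ for $q=4$. This settles $q\ge4$.

\emph{Step 4: the cases $q=2$ and $q=3$.} Let $\zeta=\eta-1$ and $z_j=\widehat\nu_j(\zeta)$. Using evenness and periodicity, and keeping at most two terms of~\eqref{eq:fourier}, we have
\begin{align*}
h_j=1:&\quad z_j=\widehat\nu_j(\eta)\ge K(\zeta)z_{j-1}+K(\eta)\,\widehat\nu_{j-1}(\eta),\\
h_j=\eta^{-1}:&\quad z_j=\widehat\nu_j(1)\ge K(\zeta/\eta)z_{j-1}+K(1/\eta)\,\widehat\nu_{j-1}(1),\\
h_j=\eta^{-2}:&\quad z_j\ge K(\zeta/\eta^2)z_{j-1},\qquad\widehat\nu_j(1)\ge K(1/\eta^2)\,\widehat\nu_{j-1}(1).
\end{align*}
Also $\widehat\nu_j(1/h_j)=1$. The required values of $K$, rounded down, are
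\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$q$&$K(\zeta)$&$K(\eta)$&$K(\zeta/\eta)$&$K(1/\eta)$&$K(\zeta/\eta^2)$&$K(1/\eta^2)$\\\hline
$2$&$0.548$&$0.047$&$0.747$&$0.128$&&\\
$3$&$0.796$&$0.033$&$0.867$&$0.058$&$0.914$&$0.215$\\\hline
\end{tabular}
\end{center}
\begin{itemize}
\item For $q=2$, we have $z_0\ge0.548z_1+0.047$ and $z_1\ge0.747z_0+0.128$. Hence $z_1\ge0.276$, $z_0\ge0.198$, and $A=z_1+z_0/2>0.37$.
\item For $q=3$ and $a=1$, we have $z_0\ge0.796z_2$, $z_1\ge0.867z_0+0.058$, and $z_2\ge0.914z_1$. Hence $z_1\ge0.157$, $z_0\ge0.114$, and $A\ge0.215z_1+\eta^{-2}z_0>0.1$.
\item For $q=3$ and $a=2$, we have $z_0\ge0.796z_2+0.033$, $z_1\ge0.914z_0$, and $z_2\ge0.867z_1+0.058\cdot0.215$. Hence $A\ge z_2>0.1$.
\end{itemize}
By~\eqref{eq:Gamma}, $\Gamma<0.107$ for $q=2$ and $\Gamma<0.1093$ for $q=3$.
\end{proof}

\begin{proposition}\label{prop:res}
There is an integer $L$, depending only on $a$ and $q$, with the following property. If $\log_2x=a/q+o(u)$, then light blocks of length $L$ satisfy $V(X_L)\le(0.11+o(1))Lu^2$.
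\end{proposition}

\begin{proof}
Fix $L$ such that $\Gamma_L\le0.11L$. The variables $(X_k-1)/u$ are bounded, and on bounded sets the gaps of the grids $(G_k-1)/u$ lie between $\frac12-o(1)$ and $1+o(1)$. From any subsequence we can therefore extract one along which these grids converge locally to grids $G_k^\infty$, and $t_0$ converges modulo $1$ to some $t$. Since $\mu=o(u)$, the additions change the value with probability $o(1)$. Thus $V(X_L)/u^2$ tends to the variance obtained by rounding $0$ onto $G_1^\infty,\dots,G_L^\infty$.

From $G_{k+q}=(1+o(u))G_k$ we get $G_{k+q}^\infty=G_k^\infty$. Moreover, $G_k^\infty$ contains an arithmetic progression of step $2^{-\{t+ka/q\}}$. Indeed, it equals such a progression unless $t+ka/q\in\Z$. In that case a power of two may be visible in the limit, and $G_k^\infty$ is a progression of step $1$ to which some midpoints may be added.

Replace the grids by these progressions, chosen $q$-periodically in $k$. By Lemma~\ref{lem:grid}, the variance does not decrease. Write $t\equiv ia/q+t'$ modulo $1$, with $0\le t'<1/q$. The steps are then $2^{-t'}h_{i+k}$, so the variance is at most $4^{-t'}\Gamma_L\le0.11L$.
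\end{proof}

\subsection{The sharp constants}
The three propositions combine into an estimate valid for all arguments and all coefficients.

\begin{lemma}\label{lem:block}
Let $nu\to\infty$. Every sequence of arguments $x\in\F\cap[1,2)$ has a subsequence along which there are lengths $L=o(n)$, with $Lu^2\to0$, such that
\begin{equation}\label{eq:block}
V(X_L)\le(c+o(1))Lu^2r^2+o(nu^2)\,\mu(|r|+\mu)
\end{equation}
uniformly over all blocks of length $L$. Here $c=c_*$, and one may take $c=0.11$ if $x\ne2-u$ throughout.
\end{lemma}

\begin{proof}
If $x=1$, the products are exact, and Lemma~\ref{lem:crude} gives~\eqref{eq:block} with $L=1$. Otherwise, let $\tau=\max(u,(nu)^{-1/2})$, which tends to $0$. Along a subsequence, one of the following cases holds.
\begin{enumerate}
\item $\alpha^2/u\to0$. We use Proposition~\ref{prop:slow}, where $L=O(1/u)$.
\item $\liminf\alpha^2/u>0$, and $\liminf\|q\log_2x\|/u>0$ for every $q\ge1$. We use Proposition~\ref{prop:fast} with $L=\lceil1/(u\sqrt\tau)\rceil$.
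\item $\liminf\alpha^2/u>0$, and $\log_2x=a/q+o(u)$ for a fixed fraction $a/q$, which is then not an integer. We use Proposition~\ref{prop:res}.
\end{enumerate}
In each case $L=o(n)$, $Lu^2\to0$, and $\tau Lu\to0$.

Any sequence of blocks with $r\neq0$ and $\mu\le\tau Lu|r|$ becomes light after division by $r$. The first term of~\eqref{eq:block} therefore bounds the variance of these blocks uniformly. For all other blocks, $|r|+\mu\le2\mu/(\tau Lu)$, and Lemma~\ref{lem:crude} gives $V(X_L)\le(2u/\tau)\,\mu(|r|+\mu)$. Finally, $u/\tau\le nu^2/\sqrt{nu}=o(nu^2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In binary arithmetic with an unbounded exponent range, let $u\to0$, $n\geq1$, and $x_*=1-u/2$.
\begin{enumerate}
\item If $nu\to0$, then $W_n=(\frac12+o(1))nu^2$.
\item If $nu\to\infty$, then
\[
\ln(1+W_n)=\Big(\frac{1-\ln2}{4\ln2}+o(1)\Big)nu^2 .
\]
The same formula holds with $W_n$ replaced by the relative variance of the computed value of $x_*^n$.
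\item If $nu\to\infty$, then $\ln(1+W_n(x))\le(0.11+o(1))nu^2$, uniformly over the nonzero $x\in\F$ with $m(x)\ne m(x_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Point 1.} Lemma~\ref{lem:crude} gives $W_n\le\gamma_{2n}(u^2/4)$. For the lower bound, assume $2nu<1$ and take
\[
x=x_*,\qquad a_n=1+nu,\qquad a_0=\dots=a_{n-1}=u/2 .
\]
If $y\in\F\cap[1+u,2)$, the product $yx_*$ is rounded to $y$ or $y-u$, with variance $u^2g(y/2)=u^2(1-(y-1)^2)/4$. The sum that follows is the midpoint of a cell of length $u$, and its rounding has variance $u^2/4$. Each iteration changes the value by at most $u$, so $1+u\le\widehat r_k\le1+2nu$ for $k<n$. Since $S=P(x_*)=1+nux_*^n\le1+nu$,
\[
W_n\ge\frac{nu^2}2\cdot\frac{1-2n^2u^2}{(1+nu)^2}.
\]

\emph{Upper bounds in points 2 and 3.} It suffices to show that every sequence of data has a subsequence satisfying the bound. Use the normalization~\eqref{eq:norm}, and take the subsequence and the lengths $L$ of Lemma~\ref{lem:block}. Extend the process to $N=\lceil n/L\rceil$ full blocks by setting $d_k=0$ for $k>n$, which can only increase the variance.

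Let $V_j=V(X_{jL})$, and let $\mu_j$ be the mass of the block that starts at time $jL$. Given $X_{jL}$, the mean of $X_{(j+1)L}$ is $X_{jL}$ plus a constant. Hence $V_{j+1}-V_j$ is the expected conditional variance of that block. We have $EX_{jL}^2\le1+V_j$ and, by Lemma~\ref{lem:crude}, $E|X_{jL}|+\mu_j\le1$. Thus~\eqref{eq:block} yields
\[
1+V_{j+1}\le(1+V_j)\big(1+(c+o(1))Lu^2+o(nu^2)\mu_j\big),
\]
uniformly in $j$. Since $\sum_j\mu_j\le1$ and $NL\sim n$, we obtain $\ln(1+V_N)\le(c+o(1))nu^2$.

\emph{Lower bound in point 2.} For $P(x)=x^n$ at $x=x_*$, we have $X_0=1$, $X_k>0$, and $d_k=0$. Proposition~\ref{prop:slow} with $\kappa=1/2$ gives a length $L$ of order $1/u$ such that
\begin{equation}\label{eq:monomial}
E\big[X_{(j+1)L}^2\mid X_{jL}\big]=X_{jL}^2\big(1+(c_*+o(1))Lu^2\big),
\end{equation}
uniformly in $j$ and $X_{jL}$. Multiplying over $\lfloor n/L\rfloor$ blocks gives $\ln(1+V(X_n))=\ln EX_n^2\ge(c_*+o(1))nu^2$.
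\end{proof}

\begin{remark}
The extremal example needs only a modest exponent range. Each product by $x_*$ either leaves the value unchanged or moves it to the preceding floating-point number. All the intermediate results therefore lie in $[2^{-\lceil nu\rceil},1]$.
\end{remark}

\section{Probabilistic bounds of the error}\label{sec:prob}
Let $Q_n(\lambda)$ be the infimum of the numbers $t$ such that, for all floating-point data of degree $n$,
\[
\mathbb P\big(|\widehat P(x)-P(x)|>tS\big)\le\lambda .
\]
This is the best factor that can multiply the condition number in a relative error bound valid with probability $1-\lambda$.

We recall two results. Let $M$ be a finite sum of martingale differences, each bounded by $R$, and let $\langle M\rangle$ be the sum of their conditional variances. Freedman's inequality~\cite{freedman} states that, for $t,w>0$,
\[
\mathbb P\big(|M|\ge t,\ \langle M\rangle\le w\big)\le2\exp\Big(-\frac{t^2}{2(w+Rt)}\Big).
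\]
The martingale central limit theorem~\cite[ch.~3]{hall} states that, along a sequence of such sums, $M/\sqrt w$ is asymptotically standard normal if $R/\sqrt w\to0$ and $\langle M\rangle/w\to1$ in probability.

\begin{theorem}\label{thm:prob}
In the setting of Theorem~\ref{thm:main}, fix $0<\lambda<1$, and let $nu\to\infty$ and $nu^2\to0$. Then
\[
\Phi^{-1}(1-\lambda/2)-o(1)\le\frac{Q_n(\lambda)}{u\sqrt{c_*n}}\le\sqrt{2\ln(2/\lambda)}+o(1).
\]
\end{theorem}

\begin{proof}
Take any sequence of data. Pass to a subsequence and cut the process into $N$ blocks, as in the proof of Theorem~\ref{thm:main}. The error $M=X_n-EX_n$ is the sum of the $2n$ rounding errors. Every intermediate quantity differs from its mean, which has modulus at most $1$, by a partial sum of rounding errors. By Doob's inequality and Lemma~\ref{lem:crude}, the largest of these partial sums tends to $0$ in probability.

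Each intermediate quantity is also a combination of products of factors $1+\delta$, where $\delta$ denotes a relative rounding error, with coefficients of total modulus at most $1$. Given the past, $(1+\delta)^4$ has mean at most $1+11u^2$. By Minkowski's inequality, all the intermediate quantities have fourth moment $O(1)$.

Let $w_j$ be the sum of the conditional variances of the $2L$ roundings in block $j$. Its conditional mean $\bar w_j$ at the start of the block is the variance of that block. By~\eqref{eq:one}, $Ew_j^2=O(L^2u^4)$. The differences $w_j-\bar w_j$ are orthogonal, so
\[
E\Big(\sum_j(w_j-\bar w_j)\Big)^2=O(nLu^4)=o\big((nu^2)^2\big).
\]
Together with~\eqref{eq:block}, this shows that $\langle M\rangle\le(c_*+o(1))nu^2$ with probability tending to $1$.

Stop the martingale before the first rounding of a quantity of modulus larger than $2$. This changes it with probability $o(1)$ and bounds its differences by $R=2u$. For fixed $z>0$, Freedman's inequality then gives
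\[
\mathbb P\big(|M|\ge zu\sqrt{c_*n}\big)\le2e^{-z^2/2}+o(1),
\]
which proves the upper bound.

For the monomial at $x_*$, \eqref{eq:monomial} gives $\bar w_j=(c_*+o(1))Lu^2X_{jL}^2$, and $\max_k|X_k-1|\to0$ in probability. The contribution of the last block has mean $O(Lu^2)=o(nu^2)$. Hence $\langle M\rangle/(c_*nu^2)\to1$ in probability, and $M/(u\sqrt{c_*n})$ is asymptotically standard normal. This proves the lower bound.
\end{proof}

\section{Bounds analysis}\label{sec:analysis}
Table~\ref{tab:var} compares the variance bounds. The logarithmic growth rate in~\eqref{eq:known} can be divided by exactly $4$ when $nu\to0$, and by exactly $2/c_*\approx18.07$ when $nu\to\infty$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
&$nu\to0$&$nu\to\infty$\\\hline
Bound $\gamma_{2n}(u^2)$ of~\cite{source}&$2$&$2$\\
Bound $\gamma_{2n}(u^2/4)$&$1/2$&$1/2$\\
Exact worst case (Theorem~\ref{thm:main})&$1/2$&$0.11067\ldots$\\\hline
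\end{tabular}
\caption{The constant $c$ in $W_n\le\exp((c+o(1))nu^2)-1$.}\label{tab:var}
\end{table}

The two regimes differ because of what the coefficients can do. For $nu\to0$, they can hold every intermediate result near the middle of a cell just above $1$, at a negligible cost in $S$. For $nu\to\infty$, the additions contribute at most $uS^2$ to the variance, which is negligible. This alone would give the constant $1/4$. The remaining gain, from $1/4$ to $c_*$, comes from the interaction of successive grids.

The constant $c_*$ exceeds by about $23\%$ the value $1/(16\ln2)$ predicted for $n$ products by the classical digit model. That prediction is therefore not a valid bound, even asymptotically.

The probabilistic bounds of~\cite{source} are
\begin{align}
Q_n(\lambda)&\le\sqrt{u\gamma_{4n}(u)\ln(2/\lambda)},\tag{AH}\label{AH}\\
Q_n(\lambda)&\le\sqrt{\gamma_{2n}(u^2)/\lambda}.\tag{BC}\label{BC}
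\end{align}
In the regime of Theorem~\ref{thm:prob}, the ratio of~\eqref{AH} to $u\sqrt n$ tends to infinity, while that of~\eqref{BC} tends to $\sqrt{2/\lambda}$. Table~\ref{tab:prob} shows how far the latter can be lowered. The ratio of our two bounds tends to $1$ as $\lambda\to0$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Probability $1-\lambda$&\eqref{BC}&Upper bound&Lower bound\\\hline
$0.90$&$4.47$&$0.82$&$0.54$\\
$0.95$&$6.32$&$0.91$&$0.65$\\
$0.99$&$14.14$&$1.09$&$0.85$\\\hline
\end{tabular}
\caption{Asymptotic bounds on $Q_n(\lambda)/(u\sqrt n)$ when $nu\to\infty$ and $nu^2\to0$. The last two columns come from Theorem~\ref{thm:prob}.}\label{tab:prob}
\end{table}

\section{Conclusion}
In base two, with an unbounded exponent range and as $u\to0$, the worst-case normalized variance of the Horner algorithm under SR is $\exp((c+o(1))nu^2)-1$. The constant is $c=1/2$ when $nu\to0$, and $c=(1-\ln2)/(4\ln2)$ when $nu\to\infty$. In the second regime, the only extremal arguments are those whose significand consists entirely of ones.

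We have not determined the constant when $nu$ tends to a finite positive limit. The proofs also use compactness and give no explicit size for the $o(1)$ terms, so they do not certify the constant $c_*$ for a particular format such as binary32. Lemma~\ref{lem:key} holds for arbitrary grids, and it may be of use for these questions and for other bases.

\end{document}
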